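# Identifying Counterfactual Outcomes Under Odds Monotonicity: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments do not determine counterfactuals, so counterfactual inference needs a cross-world assumption. The standard ones are monotonicity for binary outcomes, rank preservation for ordered outcomes, and counterfactual stability for categorical outcomes. Each says, for certain pairs of events $A,B$, that a treatment which does not raise the odds of $B$ against $A$ moves no individual from $A$ to $B$. We determine exactly which countable families of such assumptions identify counterfactuals, for mechanisms defined on all distributions over a standard Borel outcome space. The identified models have only two ingredients, rank preservation and the Gumbel-max rule, and these must be nested along a chain. Three consequences follow. Rank preservation along a scalar coding of the outcome is the only such assumption that identifies individual counterfactual outcomes. Gumbel-max is the only counterfactually stable mechanism. No such assumption identifies the token-by-token counterfactuals used for language models. We also locate the auxiliary treatments on which identification under counterfactual stability depends.

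## 1 Introduction

A counterfactual query asks what an individual's outcome would have been under another treatment, given the outcome that was observed. A randomized experiment reveals the distribution of each potential outcome, but not how the potential outcomes are coupled [2]. The coupling must come from an assumption.

For binary outcomes the usual assumption is monotonicity [2, 3]. For real outcomes it is rank preservation [4, 5]. Wu et al. [1] take rank preservation as their identifying assumption, argue that it is slightly weaker than earlier structural conditions, and learn the counterfactual outcome with a convex loss. It is natural to ask whether a weaker or different assumption would serve, and what to assume when outcomes have no order.

Existing answers are partial. For vector outcomes, Nasr-Esfahany et al. [5] note that it is unclear how to generalize monotonicity. For categorical outcomes, Oberst and Sontag [6] introduced counterfactual stability and showed that the Gumbel-max model satisfies it, leaving uniqueness open. Haugh and Singal [7] found other stable models for a fixed finite set of treatments. Gumbel-max is nevertheless used as a rule for arbitrary distributions, in reinforcement learning and in language models [6, 8–10].

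In this work, we place these assumptions in one family, called *odds monotonicity*, and solve the identification problem for the whole family. **On one hand**, we describe every member that identifies counterfactuals, together with the model it identifies. No order, utility function or noise distribution is assumed; each is derived. **On the other hand**, we prove that every other member is contradictory or leaves some counterfactual undetermined.

Our contributions are: (1) a necessary and sufficient condition for identification, covering discrete and continuous outcomes (Theorem 4.4); (2) a converse to the identification result of [1], showing that rank preservation is necessary for individual-level identification within this family (Theorem 4.6); (3) uniqueness of the Gumbel-max mechanism under a condition weaker than counterfactual stability (Theorem 4.8), and a description of the treatments needed to identify its counterfactuals (Theorem 5.1).

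## 2 Problem Formulation

The outcome space $\mathcal Y$ is a standard Borel space with at least two points, such as a finite set, a set of strings, or $\mathbb R^d$. Its points are called labels. We write $P,Q$ for distributions on $\mathcal Y$ and $\Pr$ for probability over individuals.

**Counterfactual Inference.** Let $X$ be a treatment and $Z$ a covariate satisfying the backdoor criterion. Within a stratum $Z=z$, the data identify the law $P_x$ of each potential outcome $Y_x$. The target is the law of $Y_{x'}$ given $Y_x$.

**Mechanisms.** A general method must answer this query whatever the distributions $P_x$ turn out to be. As in [8], we therefore consider structural equations $Y_x=f(P_x,U)$. Formally, a *mechanism* is a family $(Y_P)$ of random variables on one probability space, indexed by all distributions on $\mathcal Y$, with $Y_P\sim P$. The noise $U$ is arbitrary, and no regularity in $P$ is assumed. Section 5 considers smaller sets of treatments.

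**Problem Formulation.** A *contrast* $A|B$ is a pair of disjoint nonempty Borel sets. A *system* $\mathcal C$ is a countable set of contrasts, where $B|A$ is understood to be included with $A|B$.

**Assumption 2.1 (Odds Monotonicity).** For every $A|B\in\mathcal C$ and all $P,Q$,
$$P(A)Q(B)\le P(B)Q(A)\quad\Longrightarrow\quad \Pr(Y_P\in A,\ Y_Q\in B)=0. \tag{1}$$

We then say that the mechanism *satisfies* $\mathcal C$. A system is *consistent* if some mechanism satisfies it.

**Definition 2.2.** A consistent system *identifies counterfactuals* if, for all $P,Q$, every mechanism satisfying it gives $(Y_P,Y_Q)$ the same law. It *identifies individual outcomes* if, for every atomless $P$ and every $Q$, there is a Borel map $h$ such that $Y_Q=h(Y_P)$ almost surely in every mechanism satisfying it.

## 3 Analysis of Existing Methods

### 3.1 Summary of Existing Assumptions

Several familiar assumptions are cases of Assumption 2.1. The last column follows from Section 4.

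| Assumption | Contrasts | Mechanisms satisfying it |
|---|---|---|
| Binary monotonicity [2, 3] | $0$ against $1$ | One threshold model |
| Rank preservation [1, 4] | $(-\infty,a]$ against $(a,\infty)$, $a\in\mathbb Q$ | Only $F_P^{-1}(U)$ |
| Counterfactual stability [6] | $i$ against $j$, all $i\ne j$ | Only Gumbel-max |
| Monotone discrete hazards | $t$ against $\{s:s>t\}$ | Only independent hazard ranks |
| Unordered monotonicity [11] | $i$ against all other labels | None, with three or more labels |

Here $F_P$ is the distribution function of $P$ and $U$ is uniform. The Gumbel-max mechanism is $Y_p=\arg\max_i p_i/E_i$, where the $E_i$ are independent standard exponential variables.

### 3.2 Challenges Beyond Ordered Outcomes

Too many contrasts are contradictory, as in the last row. Too few contrasts, or too few treatments, can leave the answer unrestricted. For example, let
$$p=(1/6,\,1/3,\,1/2),\qquad q=(1/2,\,1/3,\,1/6). \tag{2}$$
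Counterfactual stability between these two treatments permits the moves $3\to2$, $2\to1$ and $3\to1$. Their masses are $c$, $c$ and $1/3-c$ for any $c\in[0,1/3]$. Thus $\Pr(Y_q=2\mid Y_p=2)$ can be any number in $[0,1]$.

The tie-adjusted Kendall condition of [1] does not cover this example either. It makes $Y_{x'}$ a strictly increasing function of $Y_x$, so the treatment cannot change the ordered list of category probabilities.

## 4 Identification through Odds Monotonicity

Proofs for this section are in Appendix A.

### 4.1 Latent Ranks

A contrast $A|B$ *separates* $i$ from $j$ if $i\in A$ and $j\in B$. A system is *complete* if it separates every two distinct labels. Its *trace* on $S\subseteq\mathcal Y$ consists of the contrasts $(A\cap S)|(B\cap S)$ with both sides nonempty.

**Lemma 4.1.** *A mechanism satisfies $\mathcal C$ if and only if there are random thresholds $T_{A|B}=1/T_{B|A}\in(0,\infty)$ such that, for each $P$ and each $A|B\in\mathcal C$, almost surely*
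$$Y_P\in A\quad\Longrightarrow\quad P(A)>T_{A|B}\,P(B). \tag{3}$$
*In that case $T_{A|B}/(1+T_{A|B})$ is uniform. All contrasts separating $i$ from $j$ have the same threshold almost surely, which we denote by $T_{ij}$.*

So odds monotonicity gives each individual one rank per contrast, preserved across treatments. This is the analogue of Vytlacil's threshold representation [12]. The problem is to determine how the ranks for different contrasts can coexist.

### 4.2 Classification of Identifying Assumptions

The answer uses the PQ-trees of Booth and Lueker [13].

**Definition 4.2.** A *tree* on a finite set $S$ is a rooted tree with leaf set $S$. Each internal node has children $C_1,\dots,C_m$, with $m\ge2$, and is of one of two kinds. We identify a node with its set of leaves.

- An *unordered* node has the contrasts $C_a|C_b$ for $a\ne b$. Its noise is $(E_a/E_b)_{a,b}$, with $E_a$ independent standard exponentials. It selects the child maximizing $P(C_a)/E_a$.
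- An *ordered* node has the contrasts $(C_1\cup\dots\cup C_a)|(C_b\cup\dots\cup C_m)$ for $a<b$. Those with $b>a+1$ are called *optional*. Its noise is a uniform variable $R$. It selects the first $C_a$ with $P(C_1\cup\dots\cup C_a)>R\,P(C_1\cup\dots\cup C_m)$.

The tree *generates* any system consisting of all its non-optional contrasts and any subset of its optional ones. It is a *chain* if its internal nodes lie on one path from the root.

An unordered node applies Gumbel-max to its children, and an ordered node applies rank preservation. The two coincide when $m=2$.

**Theorem 4.3 (Structure).** *A complete system on a finite outcome space is consistent if and only if a tree generates it. The mechanisms satisfying it are exactly those that descend this tree from the root, with node noises that are mutually independent along each root-to-leaf path.*

The dependence between different branches is left free. This leads to our main result.

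**Theorem 4.4 (Classification).** *A system on a standard Borel space identifies counterfactuals if and only if its trace on every finite set of at least two labels is generated by a chain. In that case the joint law of any finite collection of potential outcomes is identified. For distributions on a finite set, it is the law obtained by descending the chain with independent node noises.*

**Corollary 4.5.**

*(i) On a finite outcome space, counterfactual stability is the only identifying system that is invariant under all permutations of the labels.*

*(ii) Let $\mathcal Y=V^L$ with $2\le |V|<\infty$ and $L\ge2$. Consider the mechanism that draws tokens successively from their conditional distributions by Gumbel-max, with one independent noise vector per position. No system satisfied by this mechanism identifies counterfactuals.*

Part (ii) concerns the construction used in [9, 10]. Reusing the same noise after the prefix has changed is an additional assumption, which no odds monotonicity condition on the generated text implies.

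### 4.3 Necessity of Rank Preservation

Wu et al. [1] seek the counterfactual value itself. Only one kind of system delivers it.

**Theorem 4.6 (Individual Outcomes).** *Let $\mathcal Y$ be uncountable. A system identifies individual outcomes if and only if there is a Borel injection $s:\mathcal Y\to\mathbb R$ such that the mechanisms satisfying the system are exactly those with*
$$s(Y_P)=F_P^{-1}(U)\quad\text{almost surely, for every }P. \tag{4}$$
*Here $U$ is a single uniform variable and $F_P$ is the distribution function of $s$ under $P$.*

For $d\ge2$, an injection $\mathbb R^d\to\mathbb R$ cannot be continuous. A related obstruction applies even to identification in distribution.

**Proposition 4.7.** *On $\mathbb R^d$ with $d\ge2$, no system whose contrasts have open sides identifies counterfactuals.*

On $\mathbb R$, the open half-lines with rational endpoints do identify counterfactuals. This makes precise one obstacle to the multivariate extension sought in [5].

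### 4.4 Further Relaxation of Counterfactual Stability

By Theorem 4.4, counterfactual stability identifies Gumbel-max. With three or more labels, only the equality case of (1) is needed, and only for strictly positive distributions.

**Theorem 4.8 (Uniqueness of Gumbel-Max).** *Let $3\le n<\infty$, and let $Y_p\sim p$ be defined on one probability space for all strictly positive distributions $p$ on $\{1,\dots,n\}$. Suppose that for $i\neq j$,*
$$p_i/p_j=q_i/q_j\quad\Longrightarrow\quad\Pr(Y_p=i,\ Y_q=j)=0. \tag{5}$$
*Then $(Y_p)$ has the finite-dimensional laws of the Gumbel-max mechanism.*

Condition (5) says that a treatment which leaves the odds between two labels unchanged moves nobody between them. The direction of movement required by counterfactual stability is a consequence.

## 5 Counterfactual Learning from Fewer Treatments

We now reconcile Theorem 4.8 with example (2) and the non-uniqueness in [7]. Let $\Theta$ be a set of strictly positive distributions on $\{1,\dots,n\}$, with $n\ge3$. Assume counterfactual stability only for the family $(Y_r)_{r\in\Theta}$.

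Fix $p,q\in\Theta$ with distinct ratios $\lambda_k=p_k/q_k$, numbered so that $\lambda_1<\dots<\lambda_n$. Define
$$r^t_k=\frac{\max(p_k,tq_k)}{\sum_l\max(p_l,tq_l)},\qquad \Gamma=\{r^t:\lambda_2\le t\le\lambda_{n-1}\}.$$
The path $r^t$ runs from $p$ at $t=\lambda_1$ to $q$ at $t=\lambda_n$, and $\Gamma$ is its middle part.

**Theorem 5.1 (Required Treatments).**

*(i) Suppose that $\Theta$ contains a neighborhood of $\Gamma$, or that $n=3$ and $\Theta$ contains the single point of $\Gamma$. Then the law of $(Y_p,Y_q)$ is identified. It gives zero mass to $(i,j)$ for $j>i$, and*
$$\Pr(Y_p=i,\ Y_q=j)=\int_{\lambda_j}^{\lambda_i}r^t_i\,r^t_j\,\frac{dt}{t}\qquad(j<i). \tag{6}$$

*(ii) If the closure of $\Theta$ does not contain $\Gamma$, then the law of $(Y_p,Y_q)$ is not identified.*

See Appendix B for the proof. With three labels, one auxiliary treatment suffices. With four or more, $\Gamma$ is infinite, so no finite set of treatments suffices. The auxiliary treatments need not be administered: the assumption must cover them, but (6) uses only $p$ and $q$.

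## 6 Examples

**Three Labels.** There are seven identified mechanisms on three labels. In example (2) they give the following answers.

| Mechanism | $\Pr(Y_q=2\mid Y_p=2)$ |
|---|---|
| Rank preservation, label 2 in the middle | $0$ |
| Rank preservation, label 1 or 3 in the middle | $1$ |
| Two binary nodes, label 2 split off first | $1$ |
| Two binary nodes, label 1 or 3 split off first | $3/5$ |
| Gumbel-max | $3/4$ |

By Theorem 5.1, extending counterfactual stability to the treatment $(3/8,1/4,3/8)$ shrinks the identified set from $[0,1]$ to $\{3/4\}$.

**Two Binary Tokens.** Let $P$ be uniform on $\{00,01\}$ and $Q$ uniform on $\{10,11\}$. Under token-by-token Gumbel-max, the second token survives the intervention with probability $1$. With separate noise for each prefix, it survives with probability $1/2$. Both mechanisms satisfy every contrast of the prefix tree, which is not a chain.

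## 7 Related Work

**Random Utility.** Yellott [15] characterized Gumbel noise within additive random utility models with independent, identically distributed errors. That monotonicity of a deterministic choice rule forces an additive representation is familiar from mechanism design [16, 17]. These are the closest antecedents of Theorem 4.8, which assumes neither additivity nor a direction of response. Transition formulas such as (6) are known for additive random utility models [14]. The contribution of Theorem 5.1 is to show when stability alone forces the formula.

**Decomposition Theory.** Our tree construction follows the idea of modular decomposition, due to Gallai [18] and developed by Ehrenfeucht and Rozenberg [19]. General edge-colored graphs have many indecomposable pieces. Here the requirement $Y_P\sim P$ leaves only the two kinds of node in Definition 4.2.

**Multivariate Counterfactuals.** Other work obtains identification by restricting structural functions to optimal transport maps [20, 21], or by using covariates excluded from the outcome equation [5, 22]. These restrictions are of a different kind from (1). We know of no earlier classification of a family of cross-world assumptions containing both rank preservation and counterfactual stability.

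## 8 Conclusion

We classified the systems of odds monotonicity assumptions that identify counterfactuals. The identified models are chains of rank-preserving and Gumbel-max steps, and only rank preservation identifies individual outcomes.

The classification has two limits. It concerns mechanisms defined for all distributions, including discrete ones; for smaller treatment sets we analyzed only counterfactual stability. It also concerns comparisons of odds, and does not cover monotonicity in another index, such as a probit utility. Both extensions remain open here.

## References

[1] P. Wu, H. Li, C. Zheng, Y. Zeng, J. Chen, Y. Liu, R. Guo, and K. Zhang. Learning counterfactual outcomes under rank preservation. *NeurIPS*, 2025. arXiv:2502.06398.

[2] J. Pearl. *Causality*. Cambridge University Press, second edition, 2009.

[3] G. Imbens and J. Angrist. Identification and estimation of local average treatment effects. *Econometrica*, 62, 1994.

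[4] J. Heckman, J. Smith, and N. Clements. Making the most out of programme evaluations and social experiments. *Review of Economic Studies*, 64, 1997.

[5] A. Nasr-Esfahany, M. Alizadeh, and D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.

[6] M. Oberst and D. Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. *ICML*, 2019.

[7] M. Haugh and R. Singal. Counterfactual analysis in dynamic latent state models. *ICML*, 2023.

[8] G. Lorberbom, D. Johnson, C. Maddison, D. Tarlow, and T. Hazan. Learning generalized Gumbel-max causal mechanisms. *NeurIPS*, 2021.

[9] I. Chatzi, N. Corvelo Benz, E. Straitouri, S. Tsirtsis, and M. Gomez-Rodriguez. Counterfactual token generation in large language models. *CLeaR*, 2025.

[10] S. Ravfogel, A. Svete, V. Snæbjarnarson, and R. Cotterell. Gumbel counterfactual generation from language models. *ICLR*, 2025.

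[11] J. Heckman and R. Pinto. Unordered monotonicity. *Econometrica*, 86, 2018.

[12] E. Vytlacil. Independence, monotonicity, and latent index models: An equivalence result. *Econometrica*, 70, 2002.

[13] K. Booth and G. Lueker. Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms. *Journal of Computer and System Sciences*, 13, 1976.

[14] A. de Palma and K. Kilani. Transition choice probabilities and welfare analysis in additive random utility models. *Economic Theory*, 46, 2011.

[15] J. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15, 1977.

[16] K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*. North-Holland, 1979.

[17] M. Saks and L. Yu. Weak monotonicity suffices for truthfulness on convex domains. *ACM Conference on Electronic Commerce*, 2005.

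[18] T. Gallai. Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18, 1967.

[19] A. Ehrenfeucht and G. Rozenberg. Theory of 2-structures, parts I and II. *Theoretical Computer Science*, 70, 1990.

[20] F. De Sousa Ribeiro, A. Santhirasekaram, and B. Glocker. Counterfactual identifiability via dynamic optimal transport. *NeurIPS*, 2025.

[21] H. Kono. Identification and estimation in a nonseparable instrumental variable model with multivariate outcomes. arXiv:2401.11422, revised 2026.

[22] M. Braun, A. Daoud, and J. M. Peña. Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.

[23] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

## Appendix A. Proofs in Section 4

Equalities and inclusions between random objects hold almost surely. If a mechanism satisfies $\mathcal C$, its restriction to distributions on a finite set $S$ satisfies the trace on $S$.

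We use two standard facts [23, §§13 and 15]. First, a standard Borel space has a compatible Polish topology in which any given countable family of Borel sets is clopen. Second, an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (the Lusin–Souslin theorem).

### A.1 Thresholds

*Proof of Lemma 4.1.* Suppose (3) holds. On $\{Y_P\in A,Y_Q\in B\}$ we have $P(A)>T_{A|B}P(B)$ and $Q(B)>Q(A)/T_{A|B}$. Multiplying gives $P(A)Q(B)>P(B)Q(A)$, which proves (1).

Conversely, assume (1). Fix $i\in A$ and $j\in B$, and let $P_t=t\delta_i+(1-t)\delta_j$. By (1), the events $\{Y_{P_t}=i\}$ increase with $t$, and they have probability $t$. Hence
$$R=\inf\{t\in\mathbb Q\cap(0,1):Y_{P_t}=i\}$$
is uniform, and $\{Y_{P_t}=i\}=\{R<t\}$ for each $t$.

If $P(A)P(B)>0$, put $t=P(A)/P(A\cup B)$. Then $P$ and $P_t$ have equal odds. By (1), $Y_P\in A$ implies $R<t$, and $Y_P\in B$ implies $R>t$. This is (3) for both orientations, with $T_{A|B}=R/(1-R)$. If $P(A)P(B)=0$, then (3) is trivial.

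Finally, (3) applied to $P_t$ gives $\{Y_{P_t}=i\}=\{T_{A|B}/(1+T_{A|B})<t\}$. So the threshold has the stated law and is determined by any pair that the contrast separates. ∎

Call a label $y$ *admissible* at $P$ if $P(A)>T_{A|B}P(B)$ for every contrast with $y\in A$. The label $Y_P$ is admissible. Two separated labels cannot both be admissible. Therefore, for a complete system,
$$Y_P\text{ is the unique admissible label at }P. \tag{7}$$
On a finite space, admissibility makes sense for unnormalized positive weights $w$. Applying (7) to all rational weights shows that
$$\text{almost surely, every nonempty open set of weights contains a }w\text{ with an admissible label.} \tag{8}$$

**Lemma A.1.** *Let $Y_p\sim p$ for all positive distributions $p$ on $\{1,\dots,m\}$. Suppose there are thresholds $T_{ab}=1/T_{ba}$ such that $Y_p=a$ implies $p_a>T_{ab}p_b$ for all $b\ne a$. Then $T_{ac}=T_{ab}T_{bc}$ for distinct $a,b,c$, and $(T_{ab})$ has the law of $(E_a/E_b)$.*

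*Proof.* Statements (7) and (8) hold for positive weights. If $T_{ab}T_{bc}T_{ca}<1$, the inequalities
$$w_a>T_{ab}w_b,\quad w_b>T_{bc}w_c,\quad w_c>T_{ca}w_a,\quad w_a>T_{ae}w_e\ \ (e\ne a,b,c)$$
define a nonempty open set with no admissible label. This contradicts (8). Reversing the cycle excludes a product greater than one, so $T_{ac}=T_{ab}T_{bc}$.

By (7), with $w_1=1$ and $w_b=1/t_b$,
$$\Pr(T_{1b}<t_b\text{ for all }b\ne1)=\Big(1+\sum_{b\ne1}1/t_b\Big)^{-1}.$$
This is the distribution function of $(E_1/E_b)_{b\ne1}$. These thresholds determine the others by the product identity. ∎

### A.2 Three and Four Labels

In this subsection, fix a complete system and a mechanism satisfying it. The space $\mathcal Y$ may be infinite. Call two thresholds *locked* if they are almost surely equal or almost surely reciprocal. Locked thresholds are not independent. We abbreviate $\{1\}|\{2,3\}$ to $1|23$.

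**Lemma A.2.** *Up to relabeling, the trace on any three labels has one of three types.*

- ***G (Gumbel).*** *It is $\{1|2,\ 1|3,\ 2|3\}$. Then $T_{13}=T_{12}T_{23}$, and the two thresholds at each label are neither locked nor independent.*
- ***N (nested).*** *It is $\{1|23,\ 2|3\}$. Then $T_{12}=T_{13}$, and this variable is independent of $T_{23}$. We call label 1 the outsider.*
- ***O (ordered).*** *It is $\{1|23,\ 12|3\}$, possibly with $1|3$ added. Then $T_{12}=T_{13}=T_{23}$.*

*Proof.* First, the trace cannot contain both $1|23$ and $1|2$ together with either $2|3$ or $12|3$. Indeed, no label would be admissible on the nonempty open set
$$w_3<T_{32}w_2,\qquad T_{12}w_2<w_1<T_{12}(w_2+w_3),$$
contrary to (8). Call this the exclusion rule. Call a contrast involving all three labels a cut.

If there is no cut, completeness gives type G. Lemma A.1 gives the product identity and $\Pr(T_{12}<1,T_{13}<1)=1/3$. Locked thresholds would give $0$ or $1/2$, and independent thresholds would give $1/4$.

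If $1|23$ is the only cut, completeness requires $2|3$. The exclusion rule removes $1|2$ and $1|3$. By (7),
$$\Pr\Big(T_{21}<\frac{w_2+w_3}{w_1},\ T_{23}<\frac{w_2}{w_3}\Big)=\frac{w_2+w_3}{w_1+w_2+w_3}\cdot\frac{w_2}{w_2+w_3}.$$
The two bounds vary freely, and the right side is the product of the marginal probabilities. This gives type N.

If there are two cuts, label them $1|23$ and $12|3$. Lemma 4.1 gives $T_{12}=T_{13}=T_{23}$. The third cut would force $T_{21}=T_{23}$, and hence $T_{12}=1$, which is impossible. The exclusion rule removes $1|2$ and $2|3$. This gives type O. ∎

For $i,j\ne k$, write $i\sim_k j$ if every contrast $A|B$ with $k\in B$ has both or neither of $i,j$ in $A$. This is an equivalence relation on $\mathcal Y\setminus\{k\}$. By Lemma A.2, for distinct $i,j$ it holds exactly when $\{i,j,k\}$ has type N with outsider $k$.

**Lemma A.3.** *If $i,j,k,l$ are distinct, $i\sim_k j$ and $i\not\sim_l j$, then $l\sim_k i$.*

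*Proof.* Suppose not. Then $k$ is the outsider of neither $\{i,k,l\}$ nor $\{j,k,l\}$. Put $W=T_{ik}=T_{jk}$, which is independent of $T_{ij}$.

We claim that $T_{il}$ and $T_{jl}$ are locked, and that $T_{il}$ is not independent of $W$. There are three cases.

1. *$W$ and $T_{lk}$ are locked.* Both triples $\{i,k,l\}$ and $\{j,k,l\}$ have type O. So $T_{il}$ and $T_{jl}$ are locked to $W$.
2. *They are independent.* Both triples have type N. Their outsiders cannot both be $l$, since then $i\sim_l k\sim_l j$. By symmetry assume $k\sim_j l$. A contrast with $j\in A$ and $k\in B$ must then have $i\in A$ and $l\in B$. Hence $T_{il}=T_{jl}=W$.
3. *They are neither locked nor independent.* Both triples have type G. So $T_{il}=WT_{kl}=T_{jl}$, and $T_{il}$ is not independent of $T_{ik}=W$.

This proves the claim. The triple $\{i,j,l\}$ has locked thresholds at $l$, and $l$ is not its outsider, so it has type O. Thus $T_{il}$ is locked to $T_{ij}$ and is independent of $W$. This contradicts the claim. ∎

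A contrast $A|B$ *splits* a set $M$ unless $M$ is contained in $A$, in $B$, or in the complement of $A\cup B$. A Borel set $M$ is a *block* if every contrast that splits $M$ has $A\cup B\subseteq M$.

**Lemma A.4.** *For $i\ne j$, the set*
$$M(i,j)=\mathcal Y\setminus\{k\ne i,j:\ i\sim_k j\}$$
*is a block. For each $k$ outside it, all its elements are $\sim_k$-equivalent.*

*Proof.* The set $M=M(i,j)$ is Borel because $\mathcal C$ is countable. The second assertion is Lemma A.3. Suppose $A\cup B$ meets both $M$ and its complement. Since both sides are nonempty, some $m\in M$ and $k\notin M$ lie on opposite sides, say $m\in A$ and $k\in B$. The second assertion then gives $M\subseteq A$. ∎

**Lemma A.5.** *Suppose no triple has type N. Then either every contrast is a pair of singletons, or there is a linear order on $\mathcal Y$ in which every contrast opposes an initial segment to a final segment.*

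*Proof.* Suppose $\{i,j,k\}$ has type O and $\{i,j,l\}$ has type G. Since $T_{ik}$ is locked to $T_{ij}$, the pair $T_{ik},T_{il}$ is neither locked nor independent. Thus $\{i,k,l\}$ has type G, and likewise $\{j,k,l\}$. Hence $T_{ab}=T_{al}T_{lb}$ for distinct $a,b\in\{i,j,k\}$. Numbering this triple as in type O gives
$$T_{13}=T_{12}T_{23}=T_{13}^2,$$
which is impossible. Any two triples are joined by a sequence of triples with consecutive members sharing two labels. So all triples have the same type.

If all have type G, no side of a contrast contains two labels. If all have type O, every $T_{ij}$ equals $T$ or $1/T$ for one variable $T$. Define $i\prec j$ when $T_{ij}=T$. Type O shows that this relation is transitive, so it is a linear order.

Orient a contrast so that $T_{A|B}=T$. Take $i\in A$, $j\in B$ and $k\prec i$. On the triple $k\prec i\prec j$, the only contrast separating $i$ from $j$ is $ki|j$. Thus $k\in A$, and $A$ is an initial segment. Symmetrically, $B$ is a final segment. ∎

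### A.3 The Structure Theorem

*Proof of Theorem 4.3.* **Construction of the tree.** Let $\mathcal C$ be complete and consistent. We show by induction on $|\mathcal Y|$ that all its contrasts belong to some tree. This is clear for two labels. If no triple has type N, Lemma A.5 gives a tree with one internal node.

Otherwise, choose distinct $i,j,k$ with $i\sim_kj$. The block $M=M(i,j)$ satisfies $2\le|M|<|\mathcal Y|$. Take trees for the traces on $M$ and on $(\mathcal Y\setminus M)\cup\{i\}$, and substitute the first for leaf $i$ of the second. Each contrast lies inside $M$ or does not split $M$, so it belongs to the resulting tree.

Two leaves under different children of an unordered node are separated by exactly one contrast of the tree. The same holds for adjacent children of an ordered node. Completeness therefore forces $\mathcal C$ to contain every non-optional contrast.

**Form of the mechanisms.** Let a mechanism satisfy a system generated by a tree. At an unordered node, apply Lemma A.1 to one representative leaf from each child. The thresholds of the node then have the required noise law. At an ordered node, all contrasts separate the first child from the last. They share one threshold $T$, and we take $R=T/(1+T)$. By (3), every node on the path to $Y_P$ selects the child containing $Y_P$. So the mechanism descends the tree.

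Fix a leaf $y$ and a positive distribution $P$. For each node $v$ above $y$, let $H_v$ be the event that $v$ selects the child $C_v$ containing $y$. Then
$$\Pr\Big(\bigcap_vH_v\Big)=P(\{y\})=\prod_vP(C_v\mid v)=\prod_v\Pr(H_v).$$
The conditional distributions on the children of different nodes can be varied separately. As they vary, the events $H_v$ and the empty set form a $\pi$-system generating the noise at $v$. At an unordered node these events are the orthants $\{T_{cb}<t_b\text{ for all }b\neq c\}$, where $c$ indexes $C_v$. At an ordered node they are intervals for $R$.

Each of these systems contains events with probability arbitrarily close to one, so the product formula also holds for subfamilies of nodes. The noises along the path are therefore mutually independent.

**Converse.** Descend a tree with noises independent along paths. The same product formula shows that the leaf reached has law $P$. At an unordered node, (3) holds with $T_{C_a|C_b}=E_a/E_b$. At an ordered node $v$, let $A$ be an initial and $B$ a final union of children, with $A,B$ disjoint. Then
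$$Y_P\in A\ \Rightarrow\ R<P(A\mid v)\le P(A\mid A\cup B),$$
$$Y_P\in B\ \Rightarrow\ R>1-P(B\mid v)\ge P(A\mid A\cup B).$$
So (3) holds with $T_{A|B}=R/(1-R)$. Taking all node noises independent proves consistency. ∎

### A.4 The Classification

We use two ways of modifying a mechanism $Y$ that satisfies $\mathcal C$.

**Resampling an unseparated pair.** Suppose $i,j$ are not separated, and let $Q$ be supported on $\{i,j\}$. Then $Q(A)Q(B)=0$ for every contrast, so (1) places no restriction on $Y_Q$. We may replace $Y_Q$ by any variable with law $Q$.

**Resampling a block.** Let $M$ be a block and $Y'$ an independent copy of $Y$. Define
$$\widetilde Y_P=\begin{cases}Y'_{P(\cdot\mid M)}&\text{if }Y_P\in M,\\ Y_P&\text{otherwise,}\end{cases} \tag{9}$$
with $\widetilde Y_P=Y_P$ if $P(M)=0$. Then $\widetilde Y_P\sim P$. A contrast that does not split $M$ is unaffected. A contrast inside $M$ inherits (1) from $Y'$, because conditioning on $M$ preserves its odds. Hence $\widetilde Y$ satisfies $\mathcal C$.

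The same argument allows two disjoint blocks to be resampled from copies $Y',Y''$. These copies may depend on each other, provided that the pair is independent of $Y$.

*Proof of Theorem 4.4.* **Necessity.** Let $\mathcal C$ identify counterfactuals. If two labels were unseparated, two distinct nondegenerate distributions on them could be coupled arbitrarily. So $\mathcal C$ is complete, and by Theorem 4.3 every finite trace is generated by a tree.

Suppose one such tree is not a chain. It then has two disjoint internal nodes. Choose distinct $i,j$ under the first and distinct $k,l$ under the second. Then
$$i\sim_kj,\qquad i\sim_lj,\qquad k\sim_il,\qquad k\sim_jl. \tag{10}$$
The blocks $M(i,j)$ and $M(k,l)$ are disjoint. Indeed, a common element $m$ would differ from $i$ and $k$, and Lemma A.4 would give $m\sim_ki$ and $m\sim_ik$. The triple $\{m,i,k\}$ would have two outsiders.

Let $P$ and $Q$ be uniform on $\{i,j\}$ and $\{k,l\}$. Resample the two blocks from independent copies $Y',Y''$. This gives
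$$\Pr(\widetilde Y_P=i,\ \widetilde Y_Q=k)=1/4.$$
Next condition the pair of copies on the event that $Y'_P=i$ if and only if $Y''_Q=k$. Both indicators are fair coins, so each copy keeps its law. Resampling now gives probability $1/2$. This contradicts identification.

**Uniqueness.** Suppose every finite trace is generated by a chain. Then $\mathcal C$ is complete. On each finite set, Theorem 4.3 makes all node noises independent, so it determines the law of the thresholds. Any finitely many contrasts have nontrivial traces on a common finite set. Hence the law of the entire threshold family $\mathbf T$ is determined.

For fixed $P$, the set of pairs $(\mathbf t,y)$ with $y$ admissible under thresholds $\mathbf t$ is Borel. Its projection to $\mathbf t$ is injective. By the Lusin–Souslin theorem, the admissible label is a Borel function $g_P(\mathbf t)$ on a Borel domain. By (7), $Y_P=g_P(\mathbf T)$ in every mechanism satisfying $\mathcal C$. This determines all finite-dimensional laws.

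**Existence.** The threshold laws on finite sets are compatible under restriction, because each is unique. Kolmogorov's extension theorem gives a family $\mathbf T$ with these laws. For finitely supported $P$, the label $g_P(\mathbf T)$ then exists almost surely and has law $P$.

For general $P$, let $P_N$ be the empirical measure of $N$ independent draws from $P$, taken independently of $\mathbf T$. Let $Y_N$ be the sample point admissible at $P_N$. It has law $\mathbb E P_N=P$.

Give $\mathcal Y$ a Polish topology in which all sides of contrasts are clopen. The pairs $(\mathbf T,Y_N)$ have fixed marginals, so a subsequence converges in law to a pair $(\mathbf T,Y_\infty)$ with $Y_\infty\sim P$. For each contrast and each $\delta>0$, consider the open set
$$\{(\mathbf t,y):\ y\in A,\ \ t_{A|B}P(B)>P(A)+\delta\}.$$
Its probability under $(\mathbf T,Y_N)$ tends to zero, since $Y_N$ is admissible at $P_N$, while $P_N(A)\to P(A)$ and $P_N(B)\to P(B)$. By the portmanteau theorem it is null in the limit.

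The event $\{Y_\infty\in A,\ P(A)=T_{A|B}P(B)\}$ is also null. This follows from $Y_\infty\sim P$ when $P(A)=0$, and from continuity of the threshold law otherwise. So $Y_\infty$ is admissible at $P$. Thus $g_P(\mathbf T)$ exists almost surely and has law $P$. By Lemma 4.1, these variables form a mechanism satisfying $\mathcal C$. ∎

*Proof of Corollary 4.5.* (i) The case of two labels is immediate. Otherwise, a triple of type N has a distinguished outsider, and a triple of type O has a distinguished middle label. Permutation invariance therefore forces every triple to have type G. All contrasts are then pairs of singletons, and completeness requires all such pairs. Conversely, this system is generated by a single unordered node.

(ii) Suppose the mechanism satisfies an identifying system. By Theorem 4.3 it also satisfies the contrasts of the prefix tree. Adding them leaves an identifying system.

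Choose distinct strings $i,j$ with one first token, and distinct strings $k,l$ with another. On each triple of these strings, the prefix contrasts already give a trace of type N. By Lemma A.2, that trace has no consistent enlargement. So (10) holds, and the necessity argument above contradicts identification. ∎

### A.5 Individual Outcomes

*Proof of Theorem 4.6.* For any Borel injection $s$, formula (4) defines a mechanism, by the Lusin–Souslin theorem. If $P$ is atomless, then $F_P$ is continuous and $U=F_P(s(Y_P))$. Hence
$$Y_Q=s^{-1}\big(F_Q^{-1}(F_P(s(Y_P)))\big).$$
This is the usual identification argument [1, 5], and it proves sufficiency.

For necessity, let $\mathcal C$ identify individual outcomes. Every uncountable Borel set carries an atomless distribution. If $i,j$ were unseparated, we could take $Q$ uniform on them and make $Y_Q$ independent of $Y_P$ for an atomless $P$. So $\mathcal C$ is complete.

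Suppose $i\sim_kj$ for distinct $i,j,k$, and resample $M=M(i,j)$ as in (9). If $M$ is uncountable, take $P$ atomless on $M$ and $Q$ uniform on $\{i,k\}$. Otherwise take $P$ atomless on the complement of $M$ and $Q$ uniform on $\{i,j\}$. In either case, one of $\widetilde Y_P,\widetilde Y_Q$ is a function of $Y$ and the other is a function of $Y'$. They are independent and $\widetilde Y_Q$ is not constant, which is a contradiction.

Thus Lemma A.5 applies. Countably many pairs of singletons cannot separate an uncountable space. So there is a linear order in which the contrasts are $A_m|B_m$, $m\ge1$, with $A_m$ initial and $B_m$ final. Define
$$s(y)=\sum_{m\ge1}2^{-m}\,\mathbf 1\{y\notin A_m\}.$$
This function is Borel and nondecreasing. By completeness it is strictly increasing.

Under (4), the outcome is nondecreasing in $U$. Therefore
$$\{Y_P\in A_m\}=\{U<P(A_m)\},\qquad \{Y_P\in B_m\}=\{U>1-P(B_m)\}.$$
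As for an ordered node, (3) follows with $T_{A_m|B_m}=U/(1-U)$. So every mechanism of the form (4) satisfies $\mathcal C$.

Conversely, take any mechanism satisfying $\mathcal C$. The sets $A_m$ are nested, as are the sets $B_m$, so any two of these contrasts separate a common pair. They therefore share one threshold $T$. The mechanism (4) built from $U=T/(1+T)$ has the same thresholds, and by (7) the two mechanisms coincide. ∎

*Proof of Proposition 4.7.* An identifying system is complete. If its sides are open, then $T_{ij}$, viewed up to almost sure equality, is locally constant on $\{(i,j):i\ne j\}$. This set is connected for $d\ge2$. Hence $T_{ij}=T_{ji}=1/T_{ij}$, which contradicts Lemma 4.1. ∎

### A.6 Uniqueness of Gumbel-Max

*Proof of Theorem 4.8.* Write $\sigma(s)=e^s/(1+e^s)$. Let $H_{ij}(s)$ be the essential union of the events $\{Y_p=i\}$ over positive $p$ with $\log(p_i/p_j)=s$. That is, it is a countable union of these events which contains each of them almost surely.

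By (5), the events $H_{ij}(s)$ and $H_{ji}(-s)$ are disjoint. Letting the mass of the other labels tend to zero shows that their probabilities are at least $\sigma(s)$ and $\sigma(-s)$. They are therefore complementary and have exactly these probabilities.

For distinct $i,j,k$, we have
$$H_{ij}(s)\cap H_{jk}(t)\subseteq H_{ik}(s+t). \tag{11}$$
To see this, take $p$ with these log odds and total mass at most $\varepsilon$ on the other labels. On the left-hand event, $Y_p$ is neither $j$ nor $k$. Outside an event of probability at most $\varepsilon$, it equals $i$, so $H_{ik}(s+t)$ occurs. Now let $\varepsilon\to0$.

Fix $s\in\mathbb R$ and $h>0$. Put
$$\Lambda_{12}=\Lambda_{13}=s+h\mathbb Z,\qquad \Lambda_{21}=-s+h\mathbb Z,\qquad \Lambda_{23}=h\mathbb Z.$$
For these four pairs, let $a_{ij}$ be the least $u\in\Lambda_{ij}$ for which $H_{ij}(u)$ occurs. It exists almost surely, by the Borel–Cantelli lemma and the exponential tails of $\sigma$. By (11),
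$$a_{13}\le a_{12}+a_{23}\le a_{12}+a_{21}+a_{13}.$$
Hence $a_{12}+a_{21}\ge0$. If $H_{12}(s)$ occurred without $H_{12}(s+h)$, we would have $a_{12}\le s$ and $a_{21}\le-s-h$, a contradiction.

So $H_{12}(s)$ increases with $s$, and the same holds for every pair of labels. As in Lemma 4.1, there are thresholds $T_{ij}=1/T_{ji}$ with $H_{ij}(s)=\{T_{ij}<e^s\}$. Then $Y_p=i$ implies $p_i>T_{ij}p_j$ for all $j\ne i$. Lemma A.1 and (7) complete the proof. ∎

## Appendix B. Proofs in Section 5

*Proof of Theorem 5.1(i).* Partition $[\lambda_1,\lambda_n]$ by points that include every $\lambda_k$. Keep $[\lambda_1,\lambda_2]$ and $[\lambda_{n-1},\lambda_n]$ as single steps. All the corresponding distributions $r^t$ belong to $\Theta$.

Consider a step from $r=r^t$ to $r'=r^{(1+h)t}$. It multiplies the weights of the labels in $J=\{k:\lambda_k\le t\}$ by $1+h$. Stability permits moves only from outside $J$ into $J$. Since $J$ grows along the path, each individual moves at most once. Thus, for $i\ne j$, the probability $\Pr(Y_p=i,Y_q=j)$ is the sum over steps of the flows
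$$f_{ij}=\Pr(Y_r=i,\ Y_{r'}=j).$$

In the first step, $J=\{1\}$ and $f_{i1}=r_i-r_i'$. In the last step, $n$ is the only source and $f_{nj}=r'_j-r_j$. These flows equal the integrals of (6) over the two steps, because there $t\,\partial_tr_i^t=-r_i^tr_1^t$ and $t\,\partial_tr_j^t=r_j^tr_n^t$, respectively. For $n=3$ there are no other steps.

For a middle step and $j\in J$, let $r^{(j)}$ be obtained from $r$ by multiplying only the weight of $j$ by $1+h$. It lies in $\Theta$ when the partition of the middle interval is fine enough, since $\Gamma$ is compact.

Passing from $r'$ to $r^{(j)}$ raises no label's odds against $j$. So $Y_{r'}=j$ implies $Y_{r^{(j)}}=j$. Passing from $r$ to $r^{(j)}$ permits moves only into $j$. Hence, for $i\notin J$,
$$f_{ij}\le\Pr(Y_r=i,\ Y_{r^{(j)}}=j)=r_i-r_i^{(j)}\le h\,r_ir_j.$$
On the other hand, with $r_J=\sum_{j\in J}r_j$,
$$\sum_{j\in J}f_{ij}=r_i-r_i'=\frac{h\,r_ir_J}{1+hr_J}\ge h\,r_ir_J-h^2.$$
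Together these give $|f_{ij}-h\,r_ir_j|\le h^2$.

As the mesh tends to zero, the sum of the errors tends to zero and the main terms form Riemann sums for (6). The diagonal probabilities follow from the marginals. ∎

*Proof of Theorem 5.1(ii).* Work on $\mathbb R^n$ modulo constant vectors. Fixing any one coordinate gives a chart, and these charts define the same Lebesgue measure.

For a random vector $\xi$ with a density on this space, put
$$Y_\theta=\arg\max_k(\theta_k-\xi_k).$$
Ties are null. So a move from $i$ at $\theta$ to $j\ne i$ at $\theta'$ requires $\theta'_j-\theta'_i>\theta_j-\theta_i$. This is counterfactual stability on $\Theta$, provided that $Y_{\log r}\sim r$ for all $r\in\Theta$.

Gumbel-max corresponds to $\xi_k=\log E_k$, whose density $f$ is continuous and positive. For a smooth compactly supported function $b$ on the quotient and a small $\varepsilon>0$,
$$f_\varepsilon=f+\varepsilon\,\partial_1\cdots\partial_n b$$
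is also a density.

In the chart $\xi_i=\theta_i$, the event $\{Y_\theta=i\}$ is the orthant $\{\xi_k>\theta_k\text{ for }k\ne i\}$. Integrating over it shows that the perturbation changes its probability by
$$\varepsilon(-1)^{n-1}\partial_ib(\theta). \tag{12}$$

Write $\theta^t_k=\log\max(p_k,tq_k)$. Choose $t_*\in[\lambda_2,\lambda_{n-1}]$ with $r^{t_*}$ outside the closure of $\Theta$. Take $b$ supported in a neighborhood of $\theta^{t_*}$ that contains no $\log r$ with $r\in\Theta$. By (12), all marginals on $\Theta$ are unchanged. It remains to change the joint law at $p,q$.

If $n=3$, then $t_*=\lambda_2$ and
$$\{Y_{\log p}=Y_{\log q}=2\}=\{Y_{\theta^{t_*}}=2\}.$$
By (12), any $b$ with $\partial_2b(\theta^{t_*})\ne0$ changes the probability of this event.

If $n\ge4$, we may take $\lambda_2<t_*<\lambda_{n-1}$, because the complement of the closure of $\Theta$ is open. Use the chart $\xi_n=\log p_n$, and write $\xi_1=\log(tq_1)$. The event $\{Y_{\log p}=n,\ Y_{\log q}=1\}$ becomes
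$$\lambda_1<t<\lambda_n,\qquad \xi_k>\theta_k^t\quad(1<k<n).$$
Its probability therefore changes by
$$\varepsilon(-1)^{n-2}\int_{\lambda_1}^{\lambda_n}\partial_1\partial_nb(\theta^t)\,\frac{dt}{t}. \tag{13}$$

Choose a smooth $\chi\ge0$, supported in the neighborhood above and positive at $\theta^{t_*}$. Since $\theta_1^t-\theta_n^t$ is strictly increasing on $[\lambda_1,\lambda_n]$, we can make its support meet the path only for $t\in(\lambda_2,\lambda_{n-1})$. Set
$$b(\theta)=\chi(\theta)\Big(\theta_1-\theta_2-\log\frac{q_1}{q_2}\Big)\Big(\theta_n-\theta_{n-1}-\log\frac{p_n}{p_{n-1}}\Big).$$
Both linear factors vanish on this part of the path. Thus $\partial_1\partial_nb(\theta^t)=\chi(\theta^t)$, and (13) is nonzero.

The densities $f$ and $f_\varepsilon$ give two counterfactually stable families with the same marginals on $\Theta$ and different laws for $(Y_p,Y_q)$. ∎
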